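# The Clock Offset Tolerated by LTI Controllers in Multi-input Systems Is NP-hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampled-data state feedback in which the time-stamps carry an unknown constant offset. Wakaiki, Okano, and Hespanha found the longest offset interval that one linear time-invariant (LTI) controller can tolerate for a first-order plant, and gave a sufficient condition for multi-input plants. We ask how far this condition can be improved for plants with real, distinct, nonzero poles. First we treat plants with one unstable pole. Either every offset can be tolerated at every update period, or the tolerable length decays exponentially with the period, and a zero-sum condition on the poles decides which. In both cases the known condition can be exponentially conservative. Next we let the numbers of inputs and unstable poles grow with the order $n$. For each fixed $q$, it is then strongly NP-hard to distinguish plants for which one LTI controller tolerates every offset from plants for which no LTI controller, of any order, tolerates an interval longer than $2^{-n^q}$.

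## 1. Introduction

A networked controller can compensate for irregular sampling if it knows when each measurement was taken. Time-stamps provide this information only up to the offset between the clocks of the sensor and the controller. Wakaiki, Okano, and Hespanha [1] asked how long an interval of constant offsets a single LTI controller can tolerate. We call the supremal length the *offset margin*. For a first-order plant with pole $a>0$ and update period $h$, they showed that an interval around zero, contained in $(-h,h)$, can be tolerated exactly when its length is less than

$$\frac2a\log\frac{e^{ah}+1}{e^{ah}-1}.\tag{1}$$

For multi-input plants they gave a sufficient condition in the form of an $\mathcal H^\infty$ problem, and they left the general-order problem open.

We show that their condition can be improved by an exponential factor. We also show that, unless P = NP, every polynomial-time sufficient condition loses an exponential factor on some plants. Earlier results on robust stabilization do not settle these questions, for three reasons.

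*Several inputs:* The bound (1) comes from a scalar interpolation problem, as does Tannenbaum's optimal gain margin [2]; see [3] for a recent account. The delay margin bounds of Middleton and Miller [4] also concern scalar loops. With several inputs, a controller can pass a signal through several modes in succession, and the effects of the offset on these modes can cancel.

*One uncertain parameter:* The hardness results of Poljak and Rohn [5] and of Toker and Özbay [6], [7] use a growing number of uncertain parameters, delays, or blocks; see also the survey [8]. There, even the analysis of a given closed loop is hard. Our problem has one uncertain real number, and the difficulty lies in synthesis (Remark 5.3).

*Unrestricted controller order:* Static output feedback stabilization was recently shown to be NP-hard [9], [10]. Here the controller may have any order and any gains, so an impossibility proof must be uniform in both.

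Our contributions, all for plants with real, distinct, nonzero poles, are as follows. For one unstable pole $a$, we characterize the plants that tolerate every offset at every $h$ (Theorem 4.2). For generic two-input plants of order $n$ with one unstable pole, we show that the margin lies between constant multiples of $e^{-2ah/n}$ and $e^{-ah/n}$ for large $h$ (Theorem 4.3). The condition of [1] certifies only $O(e^{-ah})$ (Proposition 4.4). The main result, Theorem 5.1, allows many inputs and unstable poles. It shows that approximating the margin within a factor $2^{n^q}$ is NP-hard for every fixed $q$, even for integer data of polynomial magnitude.

The hardness proof rests on the fact that the closed-loop characteristic polynomial is linear in the Plücker coordinates of the controller, a viewpoint due to Brockett and Byrnes [11]. Stability over an offset interval bounds some of these coordinates. A determinantal identity then prevents two cancellations from using the same group of inputs, which turns controller design into a matching problem.

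Section 2 states the problem. Section 3 derives constraints that every stabilizing controller satisfies. Section 4 constructs controllers and treats plants with one unstable pole. Section 5 proves the hardness result.

*Notation and definitions:* The open and closed unit discs are $\mathbb D$ and $\bar{\mathbb D}$. As in [1], $z$ denotes the unit delay, so a matrix $F$ is Schur stable if and only if $\det(I-zF)\ne0$ on $\bar{\mathbb D}$. For $S\subset\{1,\dots,n\}$, we write $a(S):=\sum_{i\in S}a_i$ and $w^S:=\prod_{i\in S}w_i$, and $\mathbf 1_S$ is the indicator vector of $S$. A polynomial is *multi-affine* if it has degree at most one in each variable.

## 2. Problem Statement

Consider the plant $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The following assumption holds throughout.

**Assumption 2.1.** We have $A=\operatorname{diag}(a_1,\dots,a_n)$ with distinct nonzero real $a_i$, and every row $b_i$ of $B$ is nonzero.

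Such a plant is controllable, and no update period is pathological. We call the index $i$ a *mode*, which is unstable if $a_i>0$ and stable otherwise. A set $S$ of modes is *independent* if the rows $b_i$ $(i\in S)$ are linearly independent. We put

$$\Lambda:=e^{Ah},\qquad\lambda_i:=e^{a_ih},\qquad z_i:=e^{-a_ih},\qquad\alpha:=\sum_i|a_i|.$$

We use the architecture of [1]. The input equals $u_k$ on $[kh,(k+1)h)$, and the state is sampled once in this interval. The time-stamp lies in the same interval but differs from the true sampling time by a constant $\Delta\in(-h,h)$. An estimator propagates the sample from the stamped time using the plant model. By [1, Lemma 3.1], the state $x_k$ and its estimate $\hat x_k$ at time $kh$ satisfy

$$\begin{aligned}x_{k+1}&=\Lambda x_k+(\Lambda-I)A^{-1}Bu_k,\\ \hat x_{k+1}&=W\Lambda x_k+(W\Lambda-I)A^{-1}Bu_k,\end{aligned}\tag{2}$$

where $W=\operatorname{diag}(w)$ and $w=w(\Delta):=(e^{-a_1\Delta},\dots,e^{-a_n\Delta})$. A *controller* is a real LTI system of any finite order,

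$$\zeta_{k+1}=A_c\zeta_k+B_c\hat x_k,\qquad u_k=C_c\zeta_k+D_c\hat x_k.\tag{3}$$

Let $\mathcal A(w)$ be the state matrix of the closed loop (2)–(3). The controller *tolerates* a set of offsets if $\mathcal A(w(\Delta))$ is Schur stable for every $\Delta$ in the set. The intersample states then converge as well [1, Proposition 3.2].

**Problem 2.2.** Given $(A,B,h)$, find the offset margin $L^*$, that is, the supremum of the lengths of the compact intervals in $(-h,h)$ that some controller tolerates.

We call $(A,B,h)$ *offset-immune* if one controller tolerates all of $(-h,h)$. In that case $L^*=2h$.

## 3. Constraints on the Closed-loop System

In this section, we fix a controller that tolerates $[\underline\Delta,\underline\Delta+L]$, where $L>0$.

### 3.1 Characteristic polynomial and its basic properties

Regard $w_1,\dots,w_n$ as independent variables. Each $w_i$ enters only one row of $\mathcal A(w)$, and it does so affinely. Hence

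$$\chi(z,w):=\det(I-z\mathcal A(w))=\sum_S\chi_S(z)w^S$$

for some polynomials $\chi_S$. The normalized coefficients

$$c_S(z):=\frac{e^{-a(S)\underline\Delta}\,\chi_S(z)}{\chi(z,w(\underline\Delta))}$$

are holomorphic in a neighborhood of $\bar{\mathbb D}$.

**Lemma 3.1.** *The following hold.*

*(i) $c_\emptyset(0)=1$, and $c_S(0)=0$ for $S\neq\emptyset$.*

*(ii) If $i$ is unstable and $i\notin S$, then $c_S(z_i)=0$.*

*(iii) For all but finitely many $z\in\bar{\mathbb D}$, there is $K\in\mathbb C^{m\times n}$ such that*

$$\sum_Sc_S(z)w^S=c_\emptyset(z)\det(I+WBK)\qquad(w\in\mathbb C^n).$$

*In particular, $c_S\equiv0$ unless $S$ is independent.*

*Proof.* Part (i) follows from $\chi(0,w)=1$. If $w_i=0$, the unit vector corresponding to the $i$th component of $x$ is an eigenvector of $\mathcal A(w)$ with eigenvalue $\lambda_i$. Thus $\chi(z_i,w)=0$ whenever $w_i=0$, which is (ii).

The transfer function of (2) from $u$ to $\hat x$ is $\Pi(z)WB-zA^{-1}B$, where

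$$\Pi(z):=z(1-z)\Lambda(I-z\Lambda)^{-1}A^{-1}.$$

Let $\Gamma(z)$ be the transfer function of (3), and put $K_0(z):=I+z\Gamma(z)A^{-1}B$. Then

$$\chi(z,w)=\det(I-z\Lambda)\det(I-zA_c)\det(K_0-\Gamma\Pi WB).$$

Since $K_0(0)=I$, the matrix $K:=-K_0^{-1}\Gamma\Pi e^{-A\underline\Delta}$ is defined for all but finitely many $z$. The formula in (iii) now follows from $\det(I+KWB)=\det(I+WBK)$. The coefficient of $w^S$ in the last determinant is the principal minor of $BK$ indexed by $S$, which vanishes if $S$ is dependent. ∎

### 3.2 Bounds that do not depend on the controller

Let $\mathcal E:=\{a(S):S\text{ independent}\}$ and $N:=|\mathcal E|-1\ge1$. Define

$$\varphi_d:=\sum_{a(S)=d}c_S\quad(d\in\mathcal E),\qquad\Phi(z,t):=\sum_{d\in\mathcal E}\varphi_d(z)e^{-dt}=\frac{\chi(z,w(\underline\Delta+t))}{\chi(z,w(\underline\Delta))}.$$

The next lemma adapts the conformal mapping argument of [1], [2] to higher orders.

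**Lemma 3.2.** *If $|z|\le1/2$ and $0\le t\le L$, then $|\Phi(z,t)|\le9^N$ and $|\Phi(z,t)-1|\le4\cdot9^N|z|$.*

*Proof.* The function $\Phi$ has no zero on $\bar{\mathbb D}\times[0,L]$, and $\Phi(z,0)=\Phi(0,t)=1$. Therefore

$$\psi(z,t):=\int_0^t\frac{\partial_s\Phi(z,s)}{\Phi(z,s)}\,ds$$

is a logarithm of $\Phi$ that is holomorphic in $z$ and satisfies $\psi(0,t)=0$.

Suppose that $|\operatorname{Im}\psi(z,t)|\ge N\pi$. Then $\operatorname{Im}\Phi(z,\cdot)$ has at least $N+1$ distinct zeros in $[0,t]$. By Rolle's theorem, a nontrivial real combination of $N+1$ distinct real exponentials has at most $N$ real zeros. Hence $\Phi(z,\cdot)$ is real, and so is $\psi(z,t)$, a contradiction.

It follows that $\tanh(\psi(\cdot,t)/(4N))$ maps $\mathbb D$ into $\mathbb D$ and fixes $0$. The Schwarz lemma gives $|\psi(z,t)|\le4N\operatorname{artanh}|z|$, which is at most $N\log9$ for $|z|\le1/2$. This proves the first bound. The second follows by applying the Schwarz lemma to $\Phi(\cdot,t)-1$ on $|z|\le1/2$. ∎

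We pass from values to coefficients by a standard interpolation estimate.

**Lemma 3.3.** *Let $f(t)=\sum_{j=0}^\nu\gamma_je^{-d_jt}$ with $\nu\ge1$. Suppose that the $d_j$ are real, $|d_j|\le1/L$, and $|d_j-d_l|\ge\delta>0$ for $j\ne l$. Then*

$$|\gamma_j|\le e^2\Big(\frac{2\nu}{\delta L}\Big)^\nu\max_{[0,L]}|f|\qquad(0\le j\le\nu).$$

*Proof.* Put $\xi_l:=e^{-d_lL/\nu}\in[e^{-1/\nu},e^{1/\nu}]$ and $p(\xi):=\prod_{l\ne j}(\xi-\xi_l)=\sum_kp_k\xi^k$. Then

$$\sum_{k=0}^\nu p_kf(kL/\nu)=\gamma_jp(\xi_j).$$

The claim follows from $\sum_k|p_k|\le2^\nu e$ and $|p(\xi_j)|\ge e^{-1}(\delta L/\nu)^\nu$. ∎

## 4. Controller Design via Stable Modes

### 4.1 Preliminaries

Write $x^i$ and $\hat x^i$ for the $i$th components of $x$ and $\hat x$, and put $\sigma(z):=z(1-z)$. Without knowing $\Delta$, the controller can form the signals

$$\eta_i:=\lambda_i^{-1}(a_i\hat x^i+z\,b_iu),\qquad\rho_i:=(1-\lambda_iz)\eta_i.$$

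Their values at time $k$ are available before $u_k$ is chosen. Substitution into (2) gives

$$\eta_i=w_i\,z\,(a_ix^i+b_iu),\qquad\rho_i=w_i\,\sigma\,b_iu.\tag{4}$$

Here and below, identities between signals hold for all sufficiently large $k$. By (4), the controller can use mode $i$ to multiply a signal by the unknown number $w_i$.

The control laws below are finite linear recursions in $u$ and $\hat x$. We realize them in the form (3) by storing past values in $\zeta$. To prove stability, it suffices to show that $u\to0$ and that $\eta_i\to0$ for every unstable $i$, from every initial state. Indeed, the unstable components of $x$ then converge to zero by (4), the stable ones do so by (2), and $\hat x$ and $\zeta$ follow.

**Lemma 4.1.** *Suppose that the unstable modes are $1,\dots,r$ and that $b_1=\dots=b_r$. Let $T_1,\dots,T_r$ be disjoint sets of stable modes such that $a_i+a(T_i)=0$ for each $i$ and $J:=\{1\}\cup T_1\cup\dots\cup T_r$ is independent. Then $(A,B,h)$ is offset-immune for every $h>0$.*

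*Proof.* Since $J$ is independent, we can take $u$ to be a linear function of new inputs $v_j$ $(j\in J)$ such that $b_ju=v_j$. For each unstable $i$, list $T_i$ as $j_1,\dots,j_{\ell_i}$ and connect these modes in series:

$$v_{j_1}:=\eta_i,\qquad v_{j_{s+1}}:=\rho_{j_s}\quad(1\le s<\ell_i),\qquad y_i:=\rho_{j_{\ell_i}}.$$

For every $\Delta$ we have $w_iw^{T_i}=1$. Hence (4) gives

$$y_i=w_i^{-1}\sigma^{\ell_i}\eta_i,\qquad(1-\lambda_iz)y_i=\sigma^{\ell_i+1}v_1.\tag{5}$$

Put $p:=\prod_{i\le r}(1-\lambda_iz)$ and $p_i:=p/(1-\lambda_iz)$, and define

$$\kappa_i:=\frac1{p_i(z_i)\sigma(z_i)^{\ell_i+1}},\qquad D:=\frac{1-\sum_i\kappa_ip_i\sigma^{\ell_i+1}}p.$$

The last numerator vanishes at each $z_i$, so $D$ is a polynomial with $D(0)=1$. We close the loop by

$$Dv_1=-\sum_i\kappa_iy_i.\tag{6}$$

Multiplying (6) by $p$ and using (5), we obtain $v_1=0$ for large $k$. By (4), $\eta_i$ then has the form $\gamma_i\lambda_i^k$, and (6) becomes

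$$\sum_i\kappa_iw_i^{-1}\sigma(z_i)^{\ell_i}\gamma_i\lambda_i^k=0.$$

The $\lambda_i$ are distinct, so every $\gamma_i$ is zero. Thus $\eta_1,\dots,\eta_r$ and all the $v_j$ vanish for large $k$. ∎

### 4.2 Plants with one unstable pole

For one unstable pole, the hypothesis of Lemma 4.1 is also necessary for immunity at all update periods.

**Theorem 4.2.** *Suppose that mode $1$ is the only unstable mode.*

*(i) If some independent set $S\ni1$ has $a(S)=0$, then $(A,B,h)$ is offset-immune for every $h>0$.*

*(ii) Otherwise, let $\nu$ be the number of distinct values of $a(S)$ over independent sets $S\ni1$. There is $\beta=\beta(A,B)$ such that $L^*\le\beta e^{-a_1h/\nu}$ for all sufficiently large $h$.*

*Proof.* Part (i) is Lemma 4.1 with $r=1$.

For (ii), let $z_1\le1/2$, and suppose that a controller tolerates an interval of length $L\le1/\alpha$. By Lemma 3.1, $\Phi(z_1,\cdot)-1$ is a combination of $\nu+1$ distinct exponentials, and its constant term is $-1$. Let $\delta$ be the smallest gap in $\mathcal E$. Lemmas 3.2 and 3.3 give

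$$1\le e^2\Big(\frac{2\nu}{\delta L}\Big)^\nu\cdot4\cdot9^Ne^{-a_1h},$$

so $L\le\beta e^{-a_1h/\nu}$. For large $h$, this excludes $L=1/\alpha$ and therefore all longer intervals. ∎

When exact cancellation is impossible, the stable modes can still cancel the offset to high order.

**Theorem 4.3.** *Let $m=2$ and $n\ge2$, and let mode $1$ be the only unstable mode. Suppose that for each $j\ge2$, the row $b_j$ is not parallel to $b_1$ and $a_j\ne-a_1$. There are $\beta,\beta'>0$, depending only on $(A,B)$, such that*

$$\beta'e^{-2a_1h/n}\le L^*\le\beta e^{-a_1h/n}$$

*for all sufficiently large $h$.*

*Proof.* The independent sets containing $1$ are $\{1\}$ and the pairs $\{1,j\}$. The upper bound is therefore Theorem 4.2(ii) with $\nu=n$.

For the lower bound, write $u=v_1u^{(1)}+v_2u^{(2)}$ in a basis with $b_1u^{(1)}=1$ and $b_1u^{(2)}=0$. Then $b_ju^{(2)}\ne0$ for $j\ge2$. By solving a Vandermonde system, choose real $\gamma_1,\dots,\gamma_n$ such that

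$$\theta(\Delta):=\gamma_1+\sum_{j\ge2}\gamma_j\,b_ju^{(2)}e^{-a_j\Delta}$$

has the same derivatives of orders $0,\dots,n-1$ at zero as $e^{a_1\Delta}$. For some $\beta_0>0$ independent of $h$, we then have

$$|w_1\theta-1|\le\beta_0|\Delta|^n\qquad(|\Delta|\le1).$$

Put $\tilde\theta:=\sum_{j\ge2}\gamma_j\,b_ju^{(1)}w_j$. By (4), the controller can form

$$y:=\gamma_1\sigma v_2+\sum_{j\ge2}\gamma_j\rho_j=\sigma(\theta v_2+\tilde\theta v_1).$$

Let $\kappa:=\sigma(z_1)^{-2}$ and $D:=(1-\kappa\sigma^2)/(1-\lambda_1z)$, which is a polynomial with $D(0)=1$. For $\varepsilon>0$, use the control law

$$v_2=\eta_1/\varepsilon,\qquad Dv_1=-\varepsilon\kappa y.$$

The signals $\eta_1$ and $v_1$ satisfy

$$(1-\lambda_1z)\eta_1-w_1\sigma v_1=0,\qquad\kappa\theta\sigma\eta_1+(D+\varepsilon\kappa\tilde\theta\sigma)v_1=0.$$

Both are therefore annihilated by the determinant of this system,

$$1+\kappa\sigma^2(w_1\theta-1)+\varepsilon\kappa\tilde\theta\sigma(1-\lambda_1z).\tag{7}$$

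If $z_1\le1/2$, then $|\kappa\sigma^2|\le16e^{2a_1h}$ on $\bar{\mathbb D}$. For large $h$, the second term of (7) thus has modulus at most $1/2$ on $\bar{\mathbb D}$ whenever

$$|\Delta|\le(32\beta_0)^{-1/n}e^{-2a_1h/n}.$$

Choose $\varepsilon$ so that the third term has modulus at most $1/4$ for these $z$ and $\Delta$. Then (7) has no zero in $\bar{\mathbb D}$, so $\eta_1$, $v_1$, and $v_2$ tend to zero. ∎

### 4.3 Comparison with the small gain condition

The sufficient condition of [1, Theorem 4.4 and Proposition 4.5] reads

$$\|\sigma\Theta\|_\infty\max_{\Delta\in[\underline\Delta,\overline\Delta]}\|R(\Delta)\|<1,\qquad R(\Delta):=\int_0^\Delta e^{A(h-s)}B\,ds.\tag{8}$$

Here $\Theta$ is the stable function $\tilde X_0+D_0Q$ of [1]. By the Bezout identity there, some stable $\Theta'$ satisfies

$$z(\Lambda-I)A^{-1}B\,\Theta+(I-z\Lambda)\Theta'=I.\tag{9}$$

The following bound was observed in [1] for first-order plants. Additional inputs and modes do not relax it.

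**Proposition 4.4.** *If (8) holds, then for every unstable mode $i$, the length $\overline\Delta-\underline\Delta$ is less than half of (1) with $a=a_i$.*

*Proof.* Row $i$ of (9) at $z=z_i$ shows that $(1-z_i)a_i^{-1}b_i\Theta(z_i)$ is the $i$th unit row. Row $i$ of $R(\Delta)$ is $\lambda_i(1-w_i)a_i^{-1}b_i$. Hence the $(i,i)$ entry of $\sigma R(\Delta)\Theta$ equals $1-w_i$ at $z_i$. This entry vanishes at $0$ and has norm less than one. By the Schwarz lemma, $|1-e^{-a_i\Delta}|<e^{-a_ih}$ throughout the interval, which gives the claim. ∎

For every plant in Theorem 4.3 with $n\ge3$, condition (8) thus loses a factor that grows exponentially with $h$.

**Example 4.5.** Let $A=\operatorname{diag}(1,-1)$ and $B=I$. For large $h$, the unstable subsystem alone has margin about $4e^{-h}$, and (8) certifies at most about $2e^{-h}$. By Theorem 4.2, a controller that couples the two subsystems tolerates every offset.

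## 5. Hardness of the Offset Margin for Multi-input Systems

### 5.1 Main result

An instance of *three-dimensional matching* consists of disjoint sets $\mathcal X,\mathcal Y,\mathcal Z$ of size $r$ and a set $\mathcal T\subset\mathcal X\times\mathcal Y\times\mathcal Z$. It is NP-complete to decide whether $\mathcal T$ contains a *perfect matching*, that is, $r$ triples no two of which share an element [12].

**Theorem 5.1.** *Fix a positive integer $q$. From an instance of three-dimensional matching, one can compute in polynomial time integer data $(A,B,h)$ satisfying Assumption 2.1, with $m$ and the magnitudes of all entries bounded by a polynomial in the order $n$, such that:*

*(i) if there is a perfect matching, then $(A,B,h)$ is offset-immune;*

*(ii) if there is none, then $L^*\le2^{-n^q}$.*

**Corollary 5.2.** *Fix $q$. Unless P = NP, no algorithm computes, for all integer data satisfying Assumption 2.1, a number $\hat L$ with $2^{-n^q}L^*\le\hat L\le L^*$ in time polynomial in the dimensions and the magnitudes of the data.*

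The proofs are given in Section 5.3.

**Remark 5.3.** The proof applies to every real $h$ at least as large as the one constructed. We may therefore take $h$ to be an integer multiple of $\log2$, so that $\Lambda$ is rational and has polynomially many bits. A *given* rational controller can then be checked in polynomial time on any interval of $e^{-\Delta}$ with rational endpoints. Indeed, $\mathcal A$ is a Laurent polynomial in $e^{-\Delta}$ of polynomial degree. As in [13], one tests Schur stability at an endpoint and then checks, by a Sturm sequence, that $\det(I-\mathcal A\otimes\mathcal A)$ has no zero on the interval.

### 5.2 Construction of the plant

Let $\mathcal X=\{1,\dots,r\}$, assume that $\mathcal T\neq\emptyset$, and write triples as $\tau=(\tau_1,\tau_2,\tau_3)$.

*Modes:* There is an unstable mode $i$ for each $i\in\mathcal X$, and there are six stable modes $(\tau,1),\dots,(\tau,6)$ for each $\tau\in\mathcal T$. We number the stable modes $r+1,\dots,n$, where $n=r+6|\mathcal T|$, and put

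$$S_\tau:=\{\tau_1,(\tau,1),\dots,(\tau,6)\}.$$

*Inputs:* There is one common input, and a block of three inputs for each element of $\mathcal Y\cup\mathcal Z$. Thus $m=1+6r$. The row of each unstable mode has the entry $1$ at the common input. If $(\tau,l)$ has number $j$, its row has the entries $(1,j,j^2)$ in the block of $\tau_2$ when $l\le3$, and in the block of $\tau_3$ when $l\ge4$. All other entries of $B$ are zero. Consequently, a set is independent if and only if it contains at most one unstable mode and at most three modes attached to each block.

*Poles:* Choose positive integers $g_i$ $(i\in\mathcal X)$ and $g_{\tau,l}$ $(\tau\in\mathcal T,\ l\le5)$ satisfying no nontrivial homogeneous integer linear relation whose coefficients have absolute sum at most $120$. The usual greedy construction of Sidon-type sets does this in polynomial time, because at most $120(2n+1)^{120}$ values are forbidden at each step. We have not optimized this degree. Let $\bar g$ be the largest chosen integer, put $\Omega:=11n\bar g$, and define

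$$a_i:=6\Omega+g_i,\qquad a_{\tau,l}:=-\Omega-g_{\tau,l}\quad(l\le5),\qquad a_{\tau,6}:=-\Omega-g_{\tau_1}+\sum_{l=1}^5g_{\tau,l}.$$

Each pole is within $5\bar g$ of $6\Omega$ or $-\Omega$, so it has the intended sign. Moreover, $a(S_\tau)=0$ for every $\tau$.

*Update period:* We set $h:=\alpha(\alpha+n^q)$.

The poles were chosen to prevent accidental coincidences between sums over small sets.

**Lemma 5.4.** *The following hold.*

*(i) The poles are distinct.*

*(ii) The independent sets $S$ that contain the unstable mode $i$ and satisfy $a(S)=0$ are exactly the sets $S_\tau$ with $\tau_1=i$.*

*(iii) Suppose that $S$ has exactly one unstable mode and at most nine stable modes, and that it does not contain all six stable modes of any triple. Then no independent set $S'\ne S$ has $a(S')=a(S)$.*

*Proof.* Let $n_+(S)$ and $n_-(S)$ count the unstable and stable modes of $S$. The sum $a(S)$ is within $5n\bar g<\Omega/2$ of $\Omega(6n_+(S)-n_-(S))$. Hence $a(S)=a(S')$ implies

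$$6n_+(S)-n_-(S)=6n_+(S')-n_-(S').\tag{10}$$

Suppose in addition that $|S|,|S'|\le10$, and put $\mu:=\mathbf 1_S-\mathbf 1_{S'}$. By (10), the multiples of $\Omega$ cancel in $a(S)-a(S')=0$. What remains is a relation among the $g$'s whose coefficients have absolute sum at most $20\cdot6=120$. All these coefficients must vanish, that is,

$$\mu_{\tau,l}=\mu_{\tau,6}\quad(l\le5),\qquad\mu_i=\sum_{\tau:\,\tau_1=i}\mu_{\tau,6}.$$

Equivalently,

$$\mathbf 1_S-\mathbf 1_{S'}=\sum_\tau\mu_{\tau,6}\mathbf 1_{S_\tau}.\tag{11}$$

Two distinct singletons cannot satisfy (11), which proves (i).

For (ii), each $S_\tau$ is independent and has sum zero. Conversely, let $S$ be as in (ii) and take $S'=\emptyset$. Independence gives $n_+(S)=1$, so $n_-(S)=6$ by (10). Then (11) gives $S=S_\tau$ for some $\tau$, and $\tau_1=i$.

For (iii), let $S'$ be independent with $a(S')=a(S)$. Since $n_+(S')\le1$, equation (10) gives $n_-(S')\le9$, so (11) applies. The hypothesis on $S$ forces $\mu_{\tau,6}\le0$ for every $\tau$. Summing (11) over the unstable modes gives $\sum_\tau\mu_{\tau,6}=1-n_+(S')\ge0$. Hence all $\mu_{\tau,6}$ vanish, and $S'=S$. ∎

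### 5.3 Proofs of Theorem 5.1 and Corollary 5.2

The bounds of Section 3 control only the sum $\varphi_0$, and not its individual terms $c_{S_\tau}$. The key step is to bound a product of these terms when two triples share a block of inputs.

**Lemma 5.5.** *Fix a controller as in Section 3, and suppose that $|\varphi_d(z)|\le M$ for all $d\in\mathcal E$ and $|z|\le1/2$. If $\tau_1\ne\tau_1'$ and the triples $\tau,\tau'$ share an element of $\mathcal Y\cup\mathcal Z$, then*

$$|c_{S_\tau}(z)|^2\,|c_{S_{\tau'}}(z)|\le(2^8n^3M)^3\qquad(|z|\le1/2).$$

*Proof.* By continuity, we may fix a point $z$ at which Lemma 3.1(iii) applies. Put $G:=BK$. Choose a shared element, and let $T$ and $T'$ be the sets of three modes of $\tau$ and $\tau'$ attached to its block. Define

$$V:=T\cup T',\qquad R:=(S_\tau\cup S_{\tau'})\setminus V.$$

The set $R$ consists of two unstable and six stable modes. For $U\subset V$, define the multi-affine polynomial

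$$F_U:=\sum_{Q\subset R}c_{U\cup Q}(z)\,w^Q.$$

We first derive an identity among these polynomials. Set $w_j=0$ outside $V\cup R$, and take the variables indexed by $R$ near zero. The Schur complement formula gives

$$\sum_{U\subset V}F_Uw^U=F_\emptyset\det(I+W_VH),\qquad H:=G_{VV}-G_{VR}(I+W_RG_{RR})^{-1}W_RG_{RV}.$$

Let $E$ be the $6\times3$ matrix with rows $(1,j,j^2)$, $j\in V$. All modes in $V$ are attached to one block, so $E$ is a left factor of both $G_{VV}$ and $G_{VR}$. Thus $H=EY$ for some $3\times6$ matrix $Y$. For $|U|=3$, let $E_U$ be the determinant of the rows $U$ of $E$, and $Y_U$ that of the columns $U$ of $Y$. Then

$$F_U=F_\emptyset E_UY_U,\qquad1\le|E_U|\le n^3.$$

For $i\in T$ and $j\in T'$, put $U_{ij}:=(T\setminus\{i\})\cup\{j\}$. Multiply the columns $T'$ of $Y$ on the left by the adjugate of the matrix formed by its columns $T$. By Cramer's rule, the product has entries $\pm Y_{U_{ij}}$, with signs depending only on the ordering of the indices. Its determinant is $Y_T^2Y_{T'}$. Multiplying by $F_\emptyset^3$, we obtain

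$$\frac{F_T^2F_{T'}}{E_T^2E_{T'}}=\det\left[\pm\frac{F_{U_{ij}}}{E_{U_{ij}}}\right]_{i\in T,\,j\in T'}.\tag{12}$$

Both sides are polynomials, so (12) holds for all values of the variables.

The two unstable modes in $R$ have the same row of $B$. By Lemma 3.1(iii), each $F_U$ therefore has total degree at most one in their two variables. Let $f_U$ be its part of degree exactly one in these variables. Comparing the parts of degree three shows that (12) remains true when every $F_U$ is replaced by $f_U$.

Next we estimate the right-hand side. The polynomial $f_{U_{ij}}$ has at most $2^7$ nonzero coefficients $c_S(z)$. Each such $S$ is independent and has one unstable mode and at most nine stable modes. It omits a mode of $T$ and two modes of $T'$, and it has no stable mode of any other triple. By Lemma 5.4(iii), $c_S=\varphi_{a(S)}$, and so $|c_S(z)|\le M$. On the torus $|w_j|=1$ $(j\in R)$, it follows that

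$$|f_T|^2|f_{T'}|\le n^9\cdot6\,(2^7M)^3\le(2^8n^3M)^3.\tag{13}$$

Finally, we use the multi-affine case of Mahler's inequality [14]: the mean of $\log|f|$ over the torus is at least $\log|c|$ for every coefficient $c$ of $f$. This follows by induction on the number of variables, since Jensen's formula shows that the mean of $\log|f_0+\omega f_1|$ over $|\omega|=1$ is $\log\max(|f_0|,|f_1|)$. Now $c_{S_\tau}(z)$ is a coefficient of $f_T$, and $c_{S_{\tau'}}(z)$ is a coefficient of $f_{T'}$. If either is zero, the lemma is trivial. Otherwise it follows by averaging the logarithm of (13). ∎

Lemma 5.5 compares two functions at the same point, whereas different unstable modes impose conditions at different points $z_i$. A controller of high order could vary rapidly between these points. The following Harnack-type estimate shows that this does not help.

**Lemma 5.6.** *Let $f_1,f_2$ be holomorphic in a neighborhood of $|z|\le1/2$, with $f_1(0)=f_2(0)=0$. Suppose that $|f_1^2f_2|\le\beta^3$ and $|f_1f_2^2|\le\beta^3$ on $|z|=1/2$, where $\beta>0$. Then*

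$$|f_1(s_1)f_2(s_2)|\le4\beta^2|s_1s_2|\qquad(|s_1|,|s_2|\le1/14).$$

*Proof.* We may assume that neither function is identically zero. The functions $\ell_j(z):=\log|f_j(z)/(2\beta z)|$ are subharmonic. On the circle $|z|=1/2$, they satisfy $2\ell_1+\ell_2\le0$ and $\ell_1+2\ell_2\le0$.

Let $P_j$ be the Poisson kernel of this circle at $s_j$, normalized to have mean one. Both kernels take values in $[3/4,4/3]$, so $2P_1\ge P_2$ and $2P_2\ge P_1$. Almost everywhere on the circle,

$$P_1\ell_1+P_2\ell_2=\frac{2P_1-P_2}3(2\ell_1+\ell_2)+\frac{2P_2-P_1}3(\ell_1+2\ell_2)\le0.$$

Taking the mean and using subharmonicity gives $\ell_1(s_1)+\ell_2(s_2)\le0$. ∎

**Proof of Theorem 5.1.** The construction runs in polynomial time and produces integers of polynomial magnitude. Assumption 2.1 holds by Lemma 5.4(i).

Suppose that there is a perfect matching. Let $T_i$ consist of the six stable modes of the matching triple that contains $i$. Each block is used by exactly one matching triple, so $\{1\}\cup T_1\cup\dots\cup T_r$ is independent. Lemma 4.1 gives (i).

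Now suppose that there is no perfect matching, and that a controller tolerates an interval of length $L$ with $0<L\le1/\alpha$. The set $\mathcal E$ consists of integers in an interval of length $\alpha$ containing zero, so $N\le\alpha$. Lemmas 3.2 and 3.3, with $\delta=1$, give

$$|\varphi_d(z)|\le M:=e^2(18\alpha/L)^\alpha\qquad(d\in\mathcal E,\ |z|\le1/2).$$

We claim that

$$2^{11}n^4Me^{-h}>1.\tag{14}$$

Assume the contrary. For each unstable $i$, we then have $z_i\le e^{-h}\le1/14$. Since $\varphi_0(0)=1$, the Schwarz lemma gives

$$|\varphi_0(z_i)-1|\le4Me^{-h}\le\tfrac12.$$

On the other hand, Lemmas 3.1 and 5.4(ii) give

$$\varphi_0(z_i)=\sum_{\tau:\,\tau_1=i}c_{S_\tau}(z_i).$$

For each $i$, we can therefore select a triple $\tau$ with $\tau_1=i$ and $|c_{S_\tau}(z_i)|\ge1/(2n)$.

The $r$ selected triples do not form a perfect matching. Hence two of them, say $\tau$ and $\tau'$ with first entries $i\ne i'$, share an element of $\mathcal Y\cup\mathcal Z$. Apply Lemma 5.5 to this pair in both orders. Since $c_{S_\tau}(0)=c_{S_{\tau'}}(0)=0$, Lemma 5.6 yields

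$$\frac1{4n^2}\le|c_{S_\tau}(z_i)\,c_{S_{\tau'}}(z_{i'})|\le4(2^8n^3M)^2e^{-2h}.$$

Thus $1\le2^{10}n^4Me^{-h}\le1/2$, a contradiction. This proves (14).

We have $n\ge7$ and $\alpha\ge n\Omega/2\ge5n^2$. Hence $2^{11}e^2n^4\le e^\alpha$ and $49\alpha^2\le e^\alpha$. From (14) we get $e^h<(18e\alpha/L)^\alpha$, and therefore

$$L<49\alpha e^{-h/\alpha}=49\alpha e^{-\alpha-n^q}\le2^{-n^q}/\alpha.$$

In particular, no interval of length $1/\alpha$ is tolerated, and so no longer interval is tolerated. This proves (ii). ∎

**Proof of Corollary 5.2.** In case (i) of Theorem 5.1, we have $L^*=2h\ge2$ and hence $\hat L\ge2\cdot2^{-n^q}$. In case (ii), we have $\hat L\le2^{-n^q}$. The algorithm would thus decide three-dimensional matching in polynomial time. ∎

## 6. Concluding Remarks

With several inputs, an LTI controller can use the stable modes of a plant to cancel an unknown clock offset. For real, distinct, nonzero poles of which one is unstable, we characterized when this gives immunity at every update period. With many unstable poles, the cancellations compete for inputs, and the margin is NP-hard to approximate within an exponential factor. Unless P = NP, the first-order formula of [1] therefore has no polynomial-time extension to all multi-input plants, even an approximate one.

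The reduction uses a growing number of inputs and a polynomially large product $h\|A\|$. It leaves open the complexity when either is bounded, and it makes no claim about time-varying or nonlinear controllers. The factor of two between the exponents in Theorem 4.3 also remains open.

## References

[1] M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," *Automatica*, vol. 81, 2017. Statement numbers refer to arXiv:1601.07888.

[2] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[3] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[4] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, vol. 52, 2007.

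[5] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, 1993.

[6] O. Toker and H. Özbay, "Complexity issues in robust stability of linear delay-differential systems," *Math. Control Signals Systems*, vol. 9, 1996.

[7] O. Toker and H. Özbay, "On the complexity of purely complex μ computation and related problems in multidimensional systems," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[8] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[9] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[11] R. W. Brockett and C. I. Byrnes, "Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint," *IEEE Trans. Automat. Control*, vol. 26, 1981.

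[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[13] L. Saydy, A. L. Tits, and E. H. Abed, "Guardian maps and the generalized stability of parametrized families of matrices and polynomials," *Math. Control Signals Systems*, vol. 3, 1990.

[14] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.
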